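# A Short Proof of the Andradóttir–Glynn Limit Theorem for Bayesian Means

Claude

*Autonomous unpublished manuscript*

Andradóttir and Glynn determined the convergence rate and limiting behavior of a general weighted two-level simulation estimator of $\alpha=E\{r(Z)\}$. Their framework has conditionally independent inner estimates, weights comparable to equal weights, uniform moment conditions, a uniform bias expansion, and a convergent outer integration rule. We prove all six cases of their theorem from one Taylor estimate and one identity, without invoking a central limit theorem. Two of their hypotheses, including a positive lower bound on the inner variance, are not needed. We also make explicit a condition on the bias remainder that their proof uses, and show that it cannot be omitted. Finally, we recover their rate theorems for independent and quasi-random sampling under the hypotheses of those theorems.

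**Additional Key Words and Phrases:** Bayesian simulation, nested simulation, bias, convergence rate, characteristic functions

## 1. INTRODUCTION

Suppose that the arrival and service rates of a queueing system are known only through a posterior distribution. If $Z$ is the vector of rates and $r(z)$ is the long-run cost when $Z=z$, then the posterior mean cost is
$$\alpha=E\{r(Z)\}.$$
Usually $r(z)$ has no closed form, and a simulation run of length $t$ returns an estimate $\hat r_t(z)$ that is both noisy and biased. With a budget $c=mt$, one can make $m$ runs, at locations $Z_1,\dots,Z_m$, and combine them with weights $W_1,\dots,W_m$:
$$\bar\alpha(c)=\sum_{j=1}^m W_j\,\hat r_t(Z_j). \tag{1}$$

Andradóttir and Glynn (2016), abbreviated AG below, analyze (1) by separating three errors:

(i) the noise of the runs;

(ii) their bias; and

(iii) the error of the outer integration rule.

Their general result, Theorem 5.4, describes how these errors combine as $c\to\infty$. (We use the numbering of their manuscript dated June 2013.) For other work on nested simulation, see for example Gordy and Juneja (2010) and Rainforth et al. (2018).

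The difficulty lies in the noise. AG divide it by its exact conditional standard deviation in order to apply the Lindeberg–Lyapunov theorem. They therefore introduce two sums of conditional variances, prove that one converges, bound the other from below, and verify Lyapunov's condition. They then apply the limit theorem conditionally, undo the normalization, and pass to unconditional and joint limits. We know of no other proof of their theorem.

This paper gives a shorter proof, in which the noise is never standardized. We rescale its coefficients using the *limiting* variance function, so that the variance to be matched is exactly a sum whose convergence is among the hypotheses. It then suffices to compare a single run with a single normal variable. The two auxiliary variance sums, the lower bound, the Lyapunov ratio, and the appeal to a central limit theorem all disappear. The only results on weak convergence that we use are Lévy's continuity theorem and Slutsky's lemma.

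The ingredients have earlier sources. The error decomposition, and the idea of extracting a bounded random factor from the noise, are due to AG. Comparing characteristic functions factor by factor is the classical route to the central limit theorem; see Billingsley (1995, Sections 26 and 27). That a nonrandom conditional limit yields asymptotic independence is also known; see Rubin-Bleuer and Schiopu Kratina (2005, Theorem 5.1) and Chen and Rao (2007). Zeng et al. (2026, Lemma A3) give a recent version using conditional characteristic functions and Lyapunov's theorem. Our contribution is the normalization and the resulting short argument.

Section 2 explains the idea. Section 3 contains the complete proof. Section 4, which is not needed for that proof, treats independent and quasi-random sampling, and Section 5 concludes.

## 2. HEURISTIC ARGUMENTS

This section is motivation only. Suppose that the centered output of a run at $z$, multiplied by $\sqrt t$, has variance close to $\sigma^2(z)$. For small $x$, its characteristic function is then
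$$e^{-x^2\sigma^2(z)/2}+o(x^2).$$
The noise in (1), multiplied by $\sqrt c$, is a sum of $m$ such outputs with coefficients of order $m^{-1/2}$. Replacing each output by a normal variable should thus cost $m\times o(1/m)$ in total.

The resulting variance is $m\sum_jW_j^2\sigma^2(Z_j)$, which need not converge. However, if every $mW_j$ lies in $[l,u]$, then this variance is a factor in $[l,u]$ times $\sum_jW_j\sigma^2(Z_j)$, and the latter is the outer rule applied to $\sigma^2(\cdot)$. Once that factor is removed, the limit should be normal with the nonrandom variance $E\{\sigma^2(Z)\}$, and hence independent of the outer error.

## 3. GENERAL FRAMEWORK

In (1), the quantities $m$, $t$, $Z_j$, and $W_j$ depend on $c$, and the locations and weights may be random. Let $\mathcal F$ be the $\sigma$-algebra generated by the locations and weights for all $c$. For each $z$ in the range $\mathcal Z$ of $Z$, put
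$$r_t(z)=E\{\hat r_t(z)\},\qquad Y_t(z)=\sqrt t\,[\hat r_t(z)-r_t(z)].$$
We write $\Rightarrow$ for weak convergence and $o_P(1)$ for a term that tends to zero in probability. Limits are taken as $c\to\infty$ unless otherwise indicated.

**ASSUMPTION 3.1.** *Assume that:*

*(i) $c=mt$.*

*(ii) $m/c^\delta\to d$, where $0<\delta<1$ and $0<d<\infty$. (Hence $m,t\to\infty$.)*

*(iii) Given $\mathcal F$, the estimates $\hat r_t(Z_1),\dots,\hat r_t(Z_m)$ are independent, and the $j$th has the law of $\hat r_t(z)$ at $z=Z_j$.*

*(iv) $l\le mW_j\le u$ for all $j$ and $c$, where $l$ and $u$ are positive constants.*

**ASSUMPTION 3.2.** *Assume that:*

*(i) For some function $\sigma^2(\cdot)\ge0$, we have $\Delta_t:=\sup_z|E\{Y_t(z)^2\}-\sigma^2(z)|\to0$ as $t\to\infty$.*

*(ii) $K:=\sup_{z,t}E\{|Y_t(z)|^{2+\epsilon}\}<\infty$ for some $\epsilon>0$, which we may take to be at most 1.*

*(iii) $r_t(z)=r(z)+[b(z)+e(z)\eta_t(z)]/t^\gamma$, where $\gamma>0$ and $\sup_z|\eta_t(z)|\to0$ as $t\to\infty$.*

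*(iv) $\sum_jW_jr(Z_j)=\alpha+X_3(c)/g(c)$, where $g(c)>0$ is deterministic and $X_3(c)\Rightarrow X_3$, a real random variable.*

*(v) $\sum_jW_jf(Z_j)\Rightarrow E\{f(Z)\}\in\mathbb R$ for $f=\sigma^2,b,e$. If $\eta_t(z)$ depends on $z$, then $\sum_jW_j|e(Z_j)|$ is also bounded in probability.*

These are Assumptions 5.1 and 5.2 of AG, without their requirements $\sum_jW_j\Rightarrow1$ and $\inf_z\sigma^2(z)>0$. The last sentence of (v) spells out the meaning of their remainder term $e(z)o(1/t^\gamma)$, whose $o$-factor they move outside the sum in proving their Lemma 5.3. The sentence imposes nothing if that factor is free of $z$, and it holds automatically if $e$ is bounded or has constant sign. Remark 3.4 shows that it cannot be deleted.

Let $\sigma^2=E\{\sigma^2(Z)\}$ and $b=E\{b(Z)\}$. We need one elementary estimate.

**LEMMA 3.1.** *If $V$ has mean zero and finite variance, then for all $s\ge0$ and $x\in\mathbb R$,*
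$$\big|E\{e^{ixV}\}-e^{-sx^2/2}\big|\le x^2\Big[E\{V^2\min(1,|xV|)\}+|E\{V^2\}-s|+s^2x^2\Big].$$

**Proof:** Compare both terms on the left with $1-sx^2/2$, using the Taylor bounds
$$|e^{iy}-1-iy+y^2/2|\le y^2\min(1,|y|)\quad(y\in\mathbb R),\qquad |e^{-y}-1+y|\le y^2\quad(y\ge0),$$
at $y=xV$ and $y=sx^2/2$, respectively. □

The following is Theorem 5.4 of AG. Parts (a), (b), and (c) are their three cases labeled (i), and part (d) comprises their three cases labeled (ii).

**THEOREM 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\rho=\min\{1/2,\gamma(1-\delta)\}$. There are random variables $X_1(c)$ and $A(c)$ such that*
$$\sqrt l\le X_1(c)\le\sqrt u\qquad\text{and}\qquad(A(c),X_3(c))\Rightarrow(Y,X_3), \tag{2}$$
*where $Y\sim N(0,\sigma^2)$ is independent of $X_3$, and such that the following statements hold:*

*(a) If $\delta<(2\gamma-1)/(2\gamma)$ and $\sqrt c/g(c)\to g_0\in\mathbb R$, then*
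$$\sqrt c\,(\bar\alpha(c)-\alpha)=X_1(c)A(c)+g_0X_3(c)+o_P(1).$$

*(b) If $\delta=(2\gamma-1)/(2\gamma)$ and $\sqrt c/g(c)\to g_0\in\mathbb R$, then*
$$\sqrt c\,(\bar\alpha(c)-\alpha)=X_1(c)A(c)+bd^\gamma+g_0X_3(c)+o_P(1).$$

*(c) If $\delta>(2\gamma-1)/(2\gamma)$ and $c^{\gamma(1-\delta)}/g(c)\to g_0\in\mathbb R$, then*
$$c^{\gamma(1-\delta)}(\bar\alpha(c)-\alpha)\Rightarrow bd^\gamma+g_0X_3.$$

*(d) If $c^\rho/g(c)\to\infty$, then $g(c)(\bar\alpha(c)-\alpha)\Rightarrow X_3$.*

**Proof:** Write $\sigma_j^2=\sigma^2(Z_j)$, and define
$$S=\sum_jW_j\sigma_j^2,\qquad X_1=\Big(\frac mS\sum_jW_j^2\sigma_j^2\Big)^{1/2},\qquad a_j=\frac{\sqrt m\,W_j}{X_1},\qquad A=\sum_ja_jY_t(Z_j),$$
with $X_1=\sqrt l$ if $S=0$. Since $l\le mW_j\le u$, we have $l\le X_1^2\le u$. The coefficients $a_j$ are $\mathcal F$-measurable and satisfy
$$\sum_ja_j^2\sigma_j^2=S,\qquad a_j^2\le\frac{u^2}{lm}. \tag{3}$$

Fix $\theta\in\mathbb R$, and let $\varphi_t(z,x)=E\{e^{ixY_t(z)}\}$. Apply Lemma 3.1 with $V=Y_t(z)$ and $s=\sigma^2(z)$. As $\min(1,|y|)\le|y|^\epsilon$, and $\sigma^2(z)\le1+K$ by parts (i) and (ii) of Assumption 3.2, the bracket in the lemma is at most $K|x|^\epsilon+\Delta_t+(1+K)^2x^2$. So the bound in the lemma is $o(1/m)$, uniformly in $z$ and in $x^2\le\theta^2u^2/(lm)$.

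For complex numbers of modulus at most one, $|\prod p_j-\prod q_j|\le\sum|p_j-q_j|$. Conditional independence and (3) therefore give, almost surely,
$$\big|E\{e^{i\theta A}\mid\mathcal F\}-e^{-\theta^2S/2}\big|\le\sum_j\big|\varphi_t(Z_j,\theta a_j)-e^{-\theta^2a_j^2\sigma_j^2/2}\big|\le m\times o(1/m), \tag{4}$$
where the last bound is deterministic. Since $S\Rightarrow\sigma^2$ by hypothesis, bounded convergence shows that $E\{e^{i\theta A}\mid\mathcal F\}\to e^{-\theta^2\sigma^2/2}$ in $L^1$. As $X_3(c)$ is $\mathcal F$-measurable, for every $\tau\in\mathbb R$ we get
$$E\{e^{i\theta A+i\tau X_3(c)}\}=e^{-\theta^2\sigma^2/2}E\{e^{i\tau X_3(c)}\}+o(1)\to e^{-\theta^2\sigma^2/2}E\{e^{i\tau X_3}\}.$$
Pointwise convergence of characteristic functions to a characteristic function implies weak convergence (Lévy's theorem), so (2) holds.

Next, parts (iii) and (v) of Assumption 3.2 give
$$B:=t^\gamma\sum_jW_j[r_t(Z_j)-r(Z_j)]=\sum_jW_jb(Z_j)+o_P(1)\Rightarrow b. \tag{5}$$
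Because $c=mt$, the noise $\sum_jW_j[\hat r_t(Z_j)-r_t(Z_j)]$ equals $X_1A/\sqrt c$. Adding the three errors yields the identity
$$c^\rho(\bar\alpha(c)-\alpha)=c^{\rho-1/2}X_1A+c^{\rho-\gamma(1-\delta)}\Big(\frac m{c^\delta}\Big)^\gamma B+\frac{c^\rho}{g(c)}X_3(c). \tag{6}$$
Here $X_1A$ and $X_3(c)$ are bounded in probability, and $(m/c^\delta)^\gamma B\Rightarrow bd^\gamma$. The pair $(c^{\rho-1/2},c^{\rho-\gamma(1-\delta)})$ tends to $(1,0)$, $(1,1)$, or $(0,1)$ according as $\delta$ is below, equal to, or above $(2\gamma-1)/(2\gamma)$. By Slutsky's lemma, this proves (a), (b), and (c). Multiplying (6) by $g(c)/c^\rho\to0$ proves (d). □

**Remark 3.3.** *The variables $X_1(c)$ and $A(c)$ have all the properties asserted for $X_1(c)$ and $\bar\alpha_1'(c)$ in Lemma 5.1 of AG. Their construction uses the variances at run length $t$, whereas ours uses $\sigma^2(\cdot)$. This is why the sum $S$ in (3) converges by hypothesis. No lower bound on the variance is needed because the coefficients are divided only by $X_1\ge\sqrt l$.*

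**Remark 3.4.** *To see that the last sentence of Assumption 3.2(v) is needed, let $Z$ be uniform on $(-1,1)$, and take*
$$r=b=0,\qquad\gamma=1,\qquad e(z)=\operatorname{sgn}(z)|z|^{-1/2},\qquad\eta_t(z)=\operatorname{sgn}(z)/t,$$
*with $e(0)=0$ and $Y_t(z)$ standard normal. For $c>1$, use $m=2\lceil c^\delta\rceil$ independent runs with equal weights, half at $c^{-6}$ and half at $-c^{-6}$. Then $\sum_jW_je(Z_j)=0=E\{e(Z)\}$. All the other hypotheses, including the two we dropped, hold with $X_3(c)=0$ and $g(c)=c$. Yet $\bar\alpha(c)$ is normal with mean $cm^2$ and variance $1/c$, so it is not even consistent.*

## 4. EXAMPLE PROCEDURES

AG also prove rate theorems for two particular outer rules. Their hypotheses differ from those of Section 3, so we give the short additional arguments. In both cases $W_j=1/m$, and $B$ is defined as in (5).

### 4.1. Independent sampling

**ASSUMPTION 4.1.** *Assume that:*

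*(i) $c=mt$ and $m,t\to\infty$.*

*(ii) The pairs $(Z_j,\hat r_t(Z_j))$ are independent copies of $(Z,\hat r_t(Z))$, with simulation random numbers independent of the locations.*

*(iii) $\hat r_t(z)\Rightarrow r(z)$ as $t\to\infty$ for each $z$, and the squares of $D_t=\hat r_t(Z)-r_t(Z)$, $t\ge0$, are uniformly integrable.*

*(iv) Assumption 3.2(iii) holds, $b(Z)$ and $e(Z)$ are integrable, and $v=\operatorname{Var}\{r(Z)\}<\infty$.*

The next result is Theorem 3.4 of AG, who impose $m,t\to\infty$ in the text preceding it. The ingredients of the proof are theirs; we merge the three cases.

**THEOREM 4.1.** *Suppose that Assumption 4.1 holds, and let $q=m/c^{2\gamma/(2\gamma+1)}$.*

*(a) If $q\to\infty$, then $t^\gamma(\bar\alpha(c)-\alpha)\Rightarrow b$.*

*(b) If $q\to0$, then $\sqrt m\,(\bar\alpha(c)-\alpha)\Rightarrow N(0,v)$.*

*(c) If $q\to\ell\in(0,\infty)$, then $c^{\gamma/(2\gamma+1)}(\bar\alpha(c)-\alpha)\Rightarrow N(\ell^\gamma b,v/\ell)$.*

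**Proof:** Conditioning on $Z$ shows that $D_t\to0$ in probability, so $E\{D_t^2\}\to0$ by uniform integrability. This is the second moment of $\sqrt m$ times the noise, which is therefore $o_P(1)$. The law of large numbers for $b(Z_j)$ and $|e(Z_j)|$ gives $B\Rightarrow b$. The classical central limit theorem gives $T:=m^{-1/2}\sum_j[r(Z_j)-\alpha]\Rightarrow N(0,v)$. Since $\sqrt m/t^\gamma=q^{\gamma+1/2}$,
$$\sqrt m\,(\bar\alpha(c)-\alpha)=T+o_P(1)+q^{\gamma+1/2}B.$$
Multiply by $q^{-\gamma-1/2}$, $1$, and $q^{-1/2}$ to obtain (a), (b), and (c), respectively. □

### 4.2. Quasi-random numbers

**ASSUMPTION 4.2.** *Assume that:*

*(i) $c=mt$ and $m=\lfloor\kappa c^\delta\rfloor$ for large $c$, where $\kappa>0$ and $0<\delta<1$.*

*(ii) $Z=h(U)$ with $U$ uniform on $[0,1]^k$, and $Z_j=h(\xi_j)$. The points $\xi_1,\dots,\xi_m$ are deterministic, with star discrepancy $D_m^*=O([\log m]^\iota/m^\beta)$, where $\iota,\beta>0$.*

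*(iii) The estimates $\hat r_t(Z_j)$ are independent, and parts (i) and (iii) of Assumption 3.2 hold.*

*(iv) The functions $\sigma^2\circ h$, $b\circ h$, and $e\circ h$ are Riemann integrable, and $r\circ h$ has finite Hardy–Krause variation.*

*(v) With $Y_j=Y_t(Z_j)$ and $s_c^2=\sum_jE\{Y_j^2\}$, for every $\epsilon>0$,*
$$L_c(\epsilon):=s_c^{-2}\sum_jE\{Y_j^2I_{\{|Y_j|\ge\epsilon s_c\}}\}\to0.$$

Like AG, we use two facts about the error $|m^{-1}\sum_jf(\xi_j)-\int f|$ (Niederreiter, 1992, Chapter 2). It tends to zero when $f$ is Riemann integrable and $D_m^*\to0$. It is also at most $D_m^*$ times the Hardy–Krause variation of $f$ (the Koksma–Hlawka inequality).

The following is Theorem 4.9 of AG, with their parts (a) and (d) combined in our part (a). Note that their condition $\delta>\gamma/(\gamma+\beta)$ is equivalent to $\delta\beta>\gamma(1-\delta)$.

**THEOREM 4.2.** *Suppose that Assumption 4.2 holds, and let $p=\gamma(1-\delta)$.*

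*(a) If $\min\{\delta\beta,p\}>1/2$, then $\sqrt c\,(\bar\alpha(c)-\alpha)\Rightarrow N(0,\sigma^2)$.*

*(b) If $\delta\beta>p=1/2$, then $\sqrt c\,(\bar\alpha(c)-\alpha)\Rightarrow N(b\kappa^\gamma,\sigma^2)$.*

*(c) If $p<\min\{\delta\beta,1/2\}$, then $c^p(\bar\alpha(c)-\alpha)\Rightarrow b\kappa^\gamma$.*

*(d) If $\delta\beta\le\min\{p,1/2\}$, then $c^{\delta\beta}|\bar\alpha(c)-\alpha|/[\log c]^\iota\le o_P(1)+O(1)$.*

**Proof:** In the notation of Section 3, take $l=u=1$, so that $X_1=1$ and $a_j=m^{-1/2}$. Riemann integrability gives $S\to\sigma^2$ and, since $e\circ h$ is bounded, $B\to b$. It also gives a constant $C$ that bounds $\sigma^2\circ h$ and, for large $c$, $s_c^2/m$.

Apply Lemma 3.1 and split each expectation at $|Y_j|=\epsilon s_c$. The sum in (4) is then at most
$$\theta^2\big[C^{3/2}|\theta|\epsilon+CL_c(\epsilon)+\Delta_t+C^2\theta^2/m\big].$$
Letting $c\to\infty$ and then $\epsilon\to0$ shows that $A\Rightarrow N(0,\sigma^2)$. With the Koksma–Hlawka inequality, we obtain
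$$\bar\alpha(c)-\alpha=\frac A{\sqrt c}+\frac{b\kappa^\gamma+o(1)}{c^p}+O\Big(\frac{[\log c]^\iota}{c^{\delta\beta}}\Big).$$
Each assertion follows on multiplying by its normalizing factor. □

## 5. CONCLUSION

Under Assumptions 3.1 and 3.2, the general limit theorem of Andradóttir and Glynn reduces to the comparison (4) and the identity (6). The first gives asymptotic normality of the rescaled noise together with its asymptotic independence from the outer error, and the second gives all six cases. Rescaling by means of the limiting variance function shortens the argument and allows that function to vanish. The same comparison also covers quasi-random sampling under a Lindeberg condition.
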